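\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, mathtools}
\usepackage{times}

\title{\LARGE \bf
Quadratic versus Linear Vaccination Costs in Early-Stage\\
Metapopulation Epidemics: A Sharp Threshold for Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
We ask when a vaccination schedule that satisfies Pontryagin's Maximum Principle in a nonlinear metapopulation epidemic is globally optimal.
For any network and any linear disease progression, we prove that a pointwise change of the control makes the health cost convex, under explicit bounds on the attack rates, the capacities, and the shadow price of a dose.
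If shipments do not bind and the dose cost is the $q$th power of the vaccination rate, this gives a threshold for the fraction of each group that can be vaccinated.
For a nearly fully susceptible population at low prevalence, the threshold is exactly $1-1/q$.
Below it, the only extremal is the global minimizer.
Above it, some networks have non-optimal extremals, and approximating the optimal cost is NP-hard.
The threshold is thus one half for quadratic costs and zero for linear costs.
For linear costs with weekly shipments, we give a test on the switching functions that, under the same bounds, certifies a bang--bang extremal as globally optimal.
\end{abstract}

\section{Introduction}

When an outbreak begins, health authorities must decide where and how fast to vaccinate.
Optimal control is widely used to inform this decision, on networks as large as the provinces of a country~\cite{lemaitre}.
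The resulting problems are nonconvex, because incidence is a product of susceptible and infectious populations.
Numerical methods therefore return an \emph{extremal}, that is, a solution of the necessary conditions, and it is usually not known whether a better schedule exists.

We study this question in the general model of Moschen and Aronna~\cite{MA}, which has $K$ groups, local vaccination capacities and weekly shipments, and which contains the commuting model of~\cite{AM}.
They replaced the customary quadratic dose cost by a linear one and proved that optimal controls are bang--bang, with at most one switch per group and week, extending the single-population result of~\cite{behncke}.
They found that the two costs gave similar numerical solutions, and they left open the efficient computation of the switching times.

Existing global results need further structure.
Mangasarian's sufficiency theorem~\cite{mangasarian} requires a convexity that the incidence term does not have.
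The usual proofs of uniqueness for the optimality system~\cite{fister}, and of convergence for the forward--backward sweep~\cite{lenhart,mcasey}, require a horizon that is short relative to the cost weights.
A sufficiency theorem for a single-population economic model is given in~\cite{goenka}.
For static allocations, the reproduction number is convex when the next-generation matrix is symmetrizable with nonnegative eigenvalues~\cite{DDZ}, whereas the final size is not convex even for one group~\cite{duijzer}.
Choosing which vertices of a graph to immunize is NP-hard~\cite{aspnes}.

The work closest to ours uses Kingman's log-convexity of positive matrices~\cite{kingman}.
It leads to geometric programs for static allocation~\cite{preciado,caiza}, and positive systems controlled through their diagonal have a related convexity~\cite{colaneri,rantzer}.
These results concern linearized or monotone dynamics.
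They do not cover the joint depletion of susceptibles by doses and infections, and the dependence of the susceptible trajectory on the control is still cited as an obstacle in network epidemic control~\cite{talaei}.

Let $\theta_i$ be the fraction of group $i$ that its capacity allows to be vaccinated within the horizon, which we call its \emph{coverage}.
Let $s_i(0)$ be its initial susceptible fraction and $a_i$ its attack rate without vaccination.
Our positive results assume that a marginal dose is worth at most a fraction $\pi<1$ of one case, and that $\theta_i<\sigma_i\coloneqq s_i(0)-a_i/(1-\pi)$.
For any network and horizon with $\theta_i<s_i(0)$, both conditions hold at low enough initial prevalence, whatever the cost weights.
We prove the following.
\begin{itemize}
\item The health cost is convex in a logarithmic transform of the control (Theorem~\ref{th:convex}).
\item For the dose cost $v^q$ and non-binding shipments, there is exactly one extremal if $\theta_i\le(1-1/q)\sigma_i$ for all $i$ (Theorem~\ref{th:sufficient}, which treats general convex costs).
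For $q=2$ and strict inequality, a sufficiently damped sweep converges to it geometrically, at a rate independent of $K$ when the coupling is bounded (Theorem~\ref{th:sweep}).
\item The constant $1-1/q$ is sharp.
At any larger coverage, approximating the optimum is NP-hard, even for SIR networks at arbitrarily low prevalence.
If shipments may bind, this is true at every coverage (Theorem~\ref{th:hard}).
Hence the problem of~\cite{MA} has no general polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$.
\item For linear costs and binding shipments, an explicit inequality for each group's switching function is sufficient for global optimality (Theorem~\ref{th:bang}).
\end{itemize}

Section~\ref{sec:model} states the problem, and Section~\ref{sec:necessary} introduces shadow prices and extremals.
Section~\ref{sec:main} contains the theorems.
Section~\ref{sec:example} evaluates the hypotheses for a family of SIR networks, and Section~\ref{sec:conclusion} lists what remains open.

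\noindent{\it Notation.}
Operations on vectors indexed by the groups are componentwise.
For $\alpha,\beta:[0,T]\to\R^K$ we set $\ip{\alpha}{\beta}=\sum_i n_i\int_0^T\alpha_i\beta_i\,dt$, where $n_i$ is the size of group $i$, and $\|\alpha\|^2=\ip{\alpha}{\alpha}$.
We write $(A*g)(t)=\int_0^tA(t-\tau)g(\tau)\,d\tau$.
When two schedules $v$ and $\bar v$ are compared, bars mark the states of $\bar v$, and $\Delta v=v-\bar v$, $\Delta s=s-\bar s$, and so on.

\section{Epidemic Model Formulation}
\label{sec:model}

The groups have sizes $n_i>0$ with $\sum_in_i=1$.
Group $i$ has a susceptible proportion $s_i$ and a vector $x^{(i)}\in\R^d$ of proportions in the other stages of the disease.
We take as control the dose rate $v_i$, which is $u_is^{(i)}$ in the notation of~\cite{MA}.
On $[0,T]$,
\begin{equation}\label{eq:system}
\begin{aligned}
\dot s_i&=-j_i-v_i, & j_i&=s_if_i,\\
\dot x^{(i)}&=j_ie_1+Gx^{(i)},\quad & f_i&=\textstyle\sum_l\beta_{il}^\top x^{(l)}.
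\end{aligned}
\end{equation}
Here $j_i$ is the incidence, $f_i$ is the force of infection, and $e_1$ is the first coordinate vector.
We put $V_i(t)=\int_0^tv_i$ and $C_i(t)=\int_0^tj_i$, so that $s=s(0)-V-C$.

A \emph{schedule} is an element of
\[
\B=\{v\in L^\infty([0,T];\R^K):0\le v_i\le v_i^{\max}\},
\]
where $v_i^{\max}\ge0$.
The coverage is $\theta_i=Tv_i^{\max}$.
The horizon consists of the weeks $I_w=[7w,7w+7)$, and $D_w>0$ doses have been shipped by week $w$.
A schedule is \emph{admissible} if
\begin{equation}\label{eq:supply}
\textstyle\sum_in_iV_i(7w+7)\le D_w\quad\text{for every }w.
\end{equation}
This is the shipment constraint of~\cite{MA} before smoothing.
Shipments are \emph{slack} if every schedule satisfies \eqref{eq:supply} strictly.

The \textbf{optimal control problem} is to minimize
\[
J[v]=\ip{1}{k(v)}+\HH[v],\quad
\HH[v]=\sum_in_i\int_0^Tc^\top x^{(i)}\,dt,
\]
over admissible schedules.
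The linear and quadratic costs compared in~\cite{MA} are multiples of $k(v)=v$ and $k(v)=v^2$.

\begin{assumption}\label{as:model}
The matrix $G$ is Metzler, and the vectors $\beta_{il}$, $c$ and $x^{(i)}(0)$ are nonnegative.
Moreover, $0<s_i(0)\le1$ and $f_i(0)>0$.
The function $k$ is convex, continuously differentiable and strictly increasing on $[0,\infty)$, with $k(0)=0$.
\end{assumption}

Define
\[
A_{il}(t)=\beta_{il}^\top e^{tG}e_1\ge0,\qquad
h(t)=\int_0^{T-t}c^\top e^{\tau G}e_1\,d\tau.
\]
The nonincreasing function $h\ge0$ is the direct cost of one case infected at time $t$.
Variation of constants gives
\begin{equation}\label{eq:renewal}
f_i=f_i^0+\textstyle\sum_lA_{il}*j_l,\qquad \HH=\text{const}+\ip{h}{j},
\end{equation}
where $f_i^0(t)=\sum_l\beta_{il}^\top e^{tG}x^{(l)}(0)>0$.
We measure the initial prevalence by $f_*=\max_{i,t}f_i^0(t)$.
We measure the coupling by
\[
\Lambda=\max_i\max\Bigl\{\sum_l\hat A_{il},\ \sum_l\frac{n_l}{n_i}\hat A_{li}\Bigr\},
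\quad \hat A_{il}=\max_{[0,T]}A_{il}.
\]
Finally, $a_i>0$ is the value of $C_i(T)$ for $v=0$.

\begin{assumption}\label{as:sat}
A number $\pi\in(0,1)$ is fixed such that
\[
\theta_i<\sigma_i\coloneqq s_i(0)-\frac{a_i}{1-\pi}\quad\text{for every }i.
\]
\end{assumption}

Both assumptions are in force throughout.
The next statement says that vaccination does not raise attack rates; see~\cite{penn} for comparison results of this kind.

\begin{proposition}\label{prop:attack}
For every $v\in\B$, system \eqref{eq:system} has a unique solution on $[0,T]$.
It satisfies $s_i>0$, $j_i>0$ and $C_i(T)\le a_i$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Necessary Conditions for Optimality}
\label{sec:necessary}

The \emph{prices} $p,y,z$ of a schedule $\bar v\in\B$ are the unique solution of the linear Volterra system
\begin{equation}\label{eq:prices}
\begin{aligned}
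p_i(t)&=\int_t^T\bar f_iz_i\,d\tau,\qquad z_i=y_i-p_i,\\
y_i(t)&=h(t)+\sum_l\frac{n_l}{n_i}\int_t^TA_{li}(\tau-t)\,\bar s_lz_l\,d\tau.
\end{aligned}
\end{equation}
Thus $p_i$ is the health cost saved by a marginal dose, and $y_i$ is the cost of an additional case together with its onward transmission.
In terms of the adjoint variables of~\cite{MA}, $n_ip_i=-\psi_i^s$ and $n_iy_i=-\psi_1^{x^{(i)}}$.
By Fubini's theorem, every bounded $g:[0,T]\to\R^K$ satisfies
\begin{align}
\ip{\bar sz}{A*g}&=\ip{y-h}{g},\label{eq:dual1}\\
\bigl\langle\bar fz,\textstyle\int_0^{\cdot}g\bigr\rangle&=\ip{p}{g}.\label{eq:dual2}
\end{align}

The inequality $z\ge0$ below is the key observation of~\cite[Lemma~1]{MA}.
We need it along arbitrary schedules, so we prove it again by the same positivity argument.

\begin{lemma}\label{lem:prices}
Let $v,\bar v\in\B$, and let $p,y,z$ be the prices of $\bar v$.
Then $0\le z_i(t)\le y_i(t)\le h(t)e^{\Lambda(T-t)}$, and
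\begin{equation}\label{eq:increment}
\Delta\HH=-\ip{p}{\Delta v}+\ip{z}{\Delta s\,\Delta f}.
\end{equation}
The last term is at most $L\|\Delta v\|^2$ in absolute value, where $L=h(0)\Lambda T^2e^{5\Lambda T}$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

An admissible schedule $\bar v$ is an \emph{extremal} if there are numbers $\nu_w\ge0$, equal to zero when \eqref{eq:supply} is strict for week $w$, with the following property.
Set $\lambda(t)=\sum_{w:\,t<7w+7}\nu_w$.
Then, for every $i$ and almost every $t$,
\begin{equation}\label{eq:pmp}
\bar v_i(t)\in\operatorname*{arg\,min}_{0\le v\le v_i^{\max}}\bigl\{k(v)+(\lambda(t)-p_i(t))v\bigr\}.
\end{equation}
This is Pontryagin's Maximum Principle in normal form.
By complementarity, every admissible $v$ satisfies
\begin{equation}\label{eq:comp}
\ip{\lambda}{v-\bar v}\le0.
\end{equation}

\begin{proposition}\label{prop:pmp}
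A global minimizer exists, and every local minimizer in $L^2$ is an extremal.
\end{proposition}
\begin{proof}
The admissible set is weakly compact in $L^2$.
Weak convergence of $v$ implies uniform convergence of $V$, and hence of the states.
Since $k$ is convex, $J$ is weakly lower semicontinuous and attains its minimum.
By Lemma~\ref{lem:prices}, a local minimizer minimizes the convex functional $\ip{1}{k(v)}-\ip{p}{v}$ over the admissible set.
The schedule $v=0$ satisfies the finitely many constraints \eqref{eq:supply} strictly, so Lagrange multipliers $\nu_w$ exist and give \eqref{eq:pmp}.
\end{proof}

\section{Main Results}
\label{sec:main}

We say that a schedule satisfies the \emph{price condition} if
\begin{equation}\label{eq:P}
p_i(t)\le\pi h(t)\quad\text{for all $i$ and $t$}.\tag{P}
\end{equation}
For a computed extremal, this can be read from the adjoint variables.
It can also be checked in advance.

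\begin{proposition}\label{prop:apriori}
Let $\varrho=f_*Te^{\Lambda T}$.
Then $a_i\le\varrho$, and every schedule satisfies $p_i\le\varrho h$.
\end{proposition}
\begin{proof}
Since $s\le1$, equation \eqref{eq:renewal} and Gronwall's inequality give $f_i(t)\le f_*e^{\Lambda t}$.
This bounds $a_i$, without using Assumption~\ref{as:sat}.
By Lemma~\ref{lem:prices}, $f_iz_i\le f_*e^{\Lambda T}h$.
Integrate over $[t,T]$ and use that $h$ is nonincreasing.
\end{proof}

Our main tool is the relative entropy
\[
E(\alpha,\beta)=\beta-\alpha-\alpha\log(\beta/\alpha),\qquad\alpha,\beta>0.
\]
Taylor's formula in $\alpha$ gives
\begin{equation}\label{eq:taylor}
\frac{(\beta-\alpha)^2}{2\max\{\alpha,\beta\}}\le E(\alpha,\beta)\le\frac{(\beta-\alpha)^2}{2\min\{\alpha,\beta\}}.
\end{equation}
The function $E$ is jointly convex and homogeneous of degree one.
Hence it is \emph{subadditive}: its value at a sum or integral of pairs is at most the sum or integral of its values.
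This is the classical log-sum inequality.
We also introduce the transformed control
\begin{equation}\label{eq:omega}
\omega_i(t)=-\frac{\sigma_i}{T}\log\Bigl(1-\frac{Tv_i(t)}{\sigma_i}\Bigr).
\end{equation}
The map $v\mapsto\omega$ is increasing and takes $\B$ onto another box.

\begin{theorem}[Hidden convexity]\label{th:convex}
Let $\bar v\in\B$ satisfy \eqref{eq:P}.
Then, for every $v\in\B$,
\begin{align}
\Delta\HH&\ge-\ip{p}{\Delta v}-\ip{\bar fz}{E(\sigma-\bar V,\sigma-V)}\label{eq:main1}\\
&\ge-\ip{p}{\Delta v}-\bigl\langle p,E(\tfrac{\sigma}{T}-\bar v,\tfrac{\sigma}{T}-v)\bigr\rangle\label{eq:main2}\\
&=-\bigl\langle p\,(1-T\bar v/\sigma),\Delta\omega\bigr\rangle.\label{eq:main3}
\end{align}
If every schedule satisfies \eqref{eq:P}, then $\HH$ is a convex functional of $\omega$.
\end{theorem}

\begin{proof}
Since $j=sf$, direct expansion gives
\[
\Delta s\,\Delta f=E(\bar j,j)-\bar sE(\bar f,f)-\bar fE(\bar s,s).
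\]
The two forces of infection in \eqref{eq:renewal} share the term $f^0$, so subadditivity gives $E(\bar f,f)\le A*E(\bar j,j)$.
Pair the identity with $z\ge0$ and use \eqref{eq:dual1}.
Since $z-(y-h)=h-p$, we obtain
\begin{equation}\label{eq:step1}
\ip{z}{\Delta s\,\Delta f}\ge\ip{h-p}{E(\bar j,j)}-\ip{\bar fz}{E(\bar s,s)}.
\end{equation}

Next we separate the two causes of depletion.
Put $\hat a=a/(1-\pi)$, so that $s=(\sigma-V)+(\hat a-C)$.
Both summands are positive, because $V\le\theta<\sigma$ and, by Proposition~\ref{prop:attack}, $\hat a-C\ge\pi a/(1-\pi)$.
The same holds for $\bar s$.
Hence
\[
E(\bar s,s)\le E(\sigma-\bar V,\sigma-V)+E(\hat a-\bar C,\hat a-C).
\]
For $t>0$, both sides of \eqref{eq:taylor} and subadditivity give
\begin{align*}
E(\hat a-\bar C,\hat a-C)&\le\frac{1-\pi}{\pi}\,\frac{(\Delta C)^2}{2a}\le\frac{1-\pi}{\pi}E(\bar C,C)\\
&\le\frac{1-\pi}{\pi}\int_0^tE(\bar j,j)\,d\tau.
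\end{align*}
Condition \eqref{eq:P} says that $p(1-\pi)/\pi\le h-p$.
Therefore \eqref{eq:dual2} yields
\[
\ip{\bar fz}{E(\hat a-\bar C,\hat a-C)}\le\ip{h-p}{E(\bar j,j)}.
\]
The depletion by infection is thus absorbed by the first term on the right of \eqref{eq:step1}.
With \eqref{eq:increment}, this proves \eqref{eq:main1}.

For the depletion by doses, write
\[
\sigma-V(t)=\sigma\Bigl(1-\frac tT\Bigr)+\int_0^t\Bigl(\frac\sigma T-v\Bigr)d\tau.
\]
The first term does not depend on the schedule, and the integrand is positive.
By subadditivity,
\[
E(\sigma-\bar V,\sigma-V)\le\int_0^tE\bigl(\tfrac\sigma T-\bar v,\tfrac\sigma T-v\bigr)d\tau.
\]
Then \eqref{eq:dual2} gives \eqref{eq:main2}.
By \eqref{eq:omega}, the last integrand equals $-\Delta v+(1-T\bar v/\sigma)\Delta\omega$, which gives \eqref{eq:main3}.
If \eqref{eq:P} holds throughout $\B$, then $\HH$ has a supporting affine function of $\omega$ at every point, so it is convex.
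\end{proof}

The network does not appear in the transformation \eqref{eq:omega} except through $\sigma$.
Global optimality now reduces to a condition on a function of one variable.

\begin{theorem}[Sufficiency]\label{th:sufficient}
Let $\bar v$ be an extremal with multiplier $\lambda$ that satisfies \eqref{eq:P}.
Suppose that, for every $i$, the function
\begin{equation}\label{eq:criterion}
v\longmapsto(\sigma_i-Tv)\bigl(k'(v)+\lambda(0)\bigr)
\end{equation}
is nondecreasing on $[0,v_i^{\max}]$.
Then $\bar v$ is a global minimizer.
If these functions are strictly increasing, it is the only one.
In particular, $\bar v$ is the only global minimizer if $\lambda=0$, $k(v)=c_vv^q$ with $q>1$, and $\theta_i\le(1-1/q)\sigma_i$ for all $i$.
\end{theorem}

\begin{proof}
Since $\lambda(t)\le\lambda(0)$, replacing $\lambda(0)$ by $\lambda(t)$ in \eqref{eq:criterion} adds a nondecreasing function of $v$.
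The derivative of $k(v_i)+\lambda(t)v_i$ with respect to $\omega_i$ is $(1-Tv_i/\sigma_i)(k'(v_i)+\lambda(t))$, so this expression is convex in $\omega_i$.
Add its tangent inequality to \eqref{eq:main3} and use \eqref{eq:comp}.
For every admissible $v$, we get
\[
\Delta J\ge\bigl\langle(k'(\bar v)+\lambda-p)(1-T\bar v/\sigma),\Delta\omega\bigr\rangle.
\]
The integrand is nonnegative by \eqref{eq:pmp}, because $\Delta\omega$ and $\Delta v$ have the same sign.
Under strict monotonicity, the tangent inequality is strict wherever $v\ne\bar v$.
Finally, $(\sigma_i-Tv)v^{q-1}$ is strictly increasing for $0\le Tv\le(1-1/q)\sigma_i$.
\end{proof}

For the quadratic cost $k(v)=c_vv^2/2$, a standard numerical method is the damped forward--backward sweep~\cite{lenhart}.
Given a schedule $v^m$, it computes the prices $p^m$ and sets
\[
v^{m+1}=(1-\zeta)v^m+\zeta\min\{p^m/c_v,\,v^{\max}\}.
\]

\begin{theorem}[Global convergence]\label{th:sweep}
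Let $k(v)=c_vv^2/2$, let shipments be slack, and let every schedule satisfy \eqref{eq:P}.
Suppose that
\[
\delta\coloneqq\min_i\frac{\sigma_i-2\theta_i}{\sigma_i-\theta_i}>0.
\]
If $0<\zeta\le1$ and $4L\zeta\le c_v$, then, from any $v^0\in\B$,
\[
J[v^m]-\min J\le(1-\zeta\delta/2)^m\bigl(J[v^0]-\min J\bigr).
\]
\end{theorem}

\begin{proof}
Write $\bar v=v^m$, $p=p^m$, $\hat v=\min\{p/c_v,v^{\max}\}$, and
\[
g(v)=k(v)-k(\hat v)-p\,(v-\hat v).
\]
Fix a time and a group of positive capacity; the other groups contribute nothing below.
If $p\le c_vv^{\max}$, then $g(v)=c_v(v-\hat v)^2/2$.
Otherwise $g(v)$ has the additional term $(p-c_vv^{\max})|v-\hat v|$.
In both cases,
\begin{equation}\label{eq:growth}
g(v)\ge\tfrac12\max\{c_v,\,p/v^{\max}\}\,(v-\hat v)^2.
\end{equation}
We have $\theta/(\sigma-\theta)\le1-\delta$ and
\[
(1-\delta)(\Delta v)^2\le(v-\hat v)^2+\tfrac{1-\delta}{\delta}(\bar v-\hat v)^2.
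\]
With \eqref{eq:taylor} and \eqref{eq:growth}, these give
\begin{align*}
pE\bigl(\tfrac\sigma T-\bar v,\tfrac\sigma T-v\bigr)&\le\frac{(1-\delta)p}{2v^{\max}}(\Delta v)^2\\
&\le g(v)+\tfrac{1-\delta}{\delta}\,g(\bar v).
\end{align*}
Put $\Gamma=\ip{1}{g(\bar v)}$.
Inequality \eqref{eq:main2} then gives $\Delta J\ge-\Gamma/\delta$ for every $v$, so $\Gamma\ge\delta(J[\bar v]-\min J)$.

The rest is the usual conditional-gradient estimate.
By the convexity of $g$, Lemma~\ref{lem:prices} and \eqref{eq:growth},
\begin{align*}
J[v^{m+1}]-J[\bar v]&\le-\zeta\Gamma+L\zeta^2\|\hat v-\bar v\|^2\\
&\le-\zeta\Gamma(1-2L\zeta/c_v)\le-\zeta\Gamma/2.
\end{align*}
Combining the two bounds proves the claim.
\end{proof}

We now show that criterion \eqref{eq:criterion} with $\lambda=0$ cannot be improved as $\sigma_i\to1$.
When it fails, two groups, one of which infects the other, can be made to have exactly two best allocations.

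\begin{lemma}\label{lem:well}
Let $\theta\in(0,1)$, and suppose that $(1-v)k'(v)$ is not nondecreasing on $[0,\theta]$.
Then there are $\alpha,\mu>0$ such that
\[
\Phi(\xi,\xi')=k(1-\xi)+k(1-\xi')+\alpha\xi\xi'+\mu(\xi+\xi')
\]
has exactly two minimizers on $[1-\theta,1]^2$.
They have the form $(m\pm\varsigma,m\mp\varsigma)$ with $\varsigma>0$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

We use the following result of Berman and Karpinski~\cite{berman}.
There is $\epsilon_1>0$ such that it is NP-hard to compute the size of a maximum cut of a $3$-regular graph on $N$ vertices with additive error at most $\epsilon_1N$.

\begin{theorem}[Hardness]\label{th:hard}
Fix $T$, $k$, $\theta\in(0,1)$ and a recovery rate $\gamma>0$.
Consider either of the following cases:
\begin{enumerate}
\item[(i)] shipments are slack, and $(1-Tv)k'(v)$ is not nondecreasing on $[0,\theta/T]$;
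\item[(ii)] shipments may bind, and $k$ and $\theta$ are arbitrary.
\end{enumerate}
There are $\Lambda_0,\epsilon_0>0$ such that, for every $\epsilon>0$, it is NP-hard to approximate $\min J$ within a factor $1+\epsilon_0$ on SIR networks with
\begin{equation}\label{eq:class}
\theta_i\le\theta,\quad\Lambda\le\Lambda_0,\quad s_i(0)\ge1-\epsilon,\quad f_*\le\epsilon.
\end{equation}
The networks can be chosen so that Assumption~\ref{as:sat} holds and every schedule satisfies \eqref{eq:P}.
In case (i), one of them has an extremal that is not optimal.
\end{theorem}

\begin{proof}
Rescale time so that $T=1$.
We first treat case (i).
Take $\alpha,\mu,m,\varsigma$ from Lemma~\ref{lem:well} and set
\[
b=6\mu m+3\alpha(m^2-\varsigma^2).
\]

{\it Step 1: the network.}
Let $\eta\le1/6$ be small, and put $r=\eta^{-4}$ and $\rho=r+\gamma$.
Let $0<\iota\le\eta^2e^{-r}/\rho^2$.
Given a $3$-regular graph on $N$ vertices, associate with each vertex $i$ three SIR groups $i^\circ$, $i$ and $i'$, each of size $1/(3N)$.
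With $x$ denoting infectious proportions, define
\begin{align*}
f_{i^\circ}&=\rho\,x_{i^\circ},\\
f_i&=\rho\bigl(\mu x_{i^\circ}+\eta\textstyle\sum_{l\sim i}x_l\bigr),\\
f_{i'}&=\rho\bigl((\mu+\eta b)x_{i^\circ}+(\alpha/\mu)x_i\bigr),
\end{align*}
where $l\sim i$ runs over the neighbors of $i$.
Group $i^\circ$ has capacity zero and starts at $(s,x)=(1-\iota,\iota)$.
Groups $i$ and $i'$ have capacity $\theta$ and start at $(1,0)$.
The running health cost is $cx$ with $c=re^{-r}/\iota$.

For fixed $\eta$, the quantities $\Lambda$ and $f_*/\iota$ are bounded independently of the graph and of $\iota$.
By Proposition~\ref{prop:apriori}, a small enough $\iota$ therefore ensures \eqref{eq:class}, Assumption~\ref{as:sat} with $\pi=1/2$, and \eqref{eq:P} on $\B$.
All error terms below are uniform in the graph, the schedule and $\iota$.

{\it Step 2: expansion of the cost.}
Put $X=x/(\iota e^{rt})$.
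Then $\dot X_{i^\circ}=-\rho(1-s_{i^\circ})X_{i^\circ}$ and
\begin{align*}
\rho^{-1}\dot X_i&=s_i\bigl(\mu X_{i^\circ}+\eta\textstyle\sum_{l\sim i}X_l\bigr)-X_i,\\
\rho^{-1}\dot X_{i'}&=s_{i'}\bigl((\mu+\eta b)X_{i^\circ}+(\alpha/\mu)X_i\bigr)-X_{i'}.
\end{align*}
Hence $X_{i^\circ}\le1$, $X_i\le2\mu$ and $X_{i'}\le\mu+b+2\alpha$.
All attack rates are therefore $O(\rho\iota e^r)=O(\eta^2/\rho)$, and $X_{i^\circ}=1+O(\eta^2)$.
Let $\xi=1-V(1)$.
On $[1-4\eta^2,1]$ we have $s=\xi+O(\eta^2)$.

Suppose a bounded function satisfies $\rho^{-1}\dot X=g-X$, with $|g-g_0|\le\varepsilon$ on $[t_0,1]$ for a bounded constant $g_0$.
Since $e^{-\rho\eta^2}=O(\eta^2)$, it follows that $|X-g_0|\le\varepsilon+O(\eta^2)$ on $[t_0+\eta^2,1]$.
We apply this three times.
On $[1-3\eta^2,1]$ it gives $X_i=\mu\xi_i+O(\eta)$.
With $S_i=\sum_{l\sim i}\xi_l$, it then gives
\begin{align*}
X_i&=\mu\xi_i(1+\eta S_i)+O(\eta^2),\\
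X_{i'}&=\xi_{i'}\bigl(\mu+\eta b+\alpha\xi_i(1+\eta S_i)\bigr)+O(\eta^2),
\end{align*}
on $[1-2\eta^2,1]$ and $[1-\eta^2,1]$, respectively.

The health cost per capita of a group is $\int_0^1re^{-r(1-t)}X\,dt$.
The weight in this integral has mass $1-O(\eta^2)$ on $[1-\eta^2,1]$ and $O(\eta^2)$ elsewhere.
Consequently,
\begin{equation}\label{eq:expansion}
\begin{split}
3NJ[v]={}&N+\sum_i\Phi(\xi_i,\xi_{i'})+\eta\Psi(\xi)\\
&+R[v]+O(\eta^2N),
\end{split}
\end{equation}
where
\[
\Psi(\xi)=\sum_i\bigl(b\xi_{i'}+(\mu\xi_i+\alpha\xi_i\xi_{i'})S_i\bigr).
\]
The term $R[v]$ is the sum over all groups of $\int_0^1k(v)\,dt-k(V(1))$.
It is nonnegative by Jensen's inequality, and it vanishes for constant schedules.

{\it Step 3: cuts.}
For $\chi\in\{-1,1\}^N$, put $\xi_i^\chi=m+\varsigma\chi_i$ and $\xi_{i'}^\chi=m-\varsigma\chi_i$.
Our choice of $b$ cancels the terms of $\Psi(\xi^\chi)$ that are linear in $\chi$.
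The quadratic part is $2\mu\varsigma^2\sum\chi_i\chi_l$, summed over the edges.
So, for a constant $c_0$,
\[
\Psi(\xi^\chi)=c_0N-4\mu\varsigma^2\operatorname{cut}(\chi),
\]
where $\operatorname{cut}(\chi)$ counts the edges with $\chi_i\ne\chi_l$.
The constant schedule with $\xi=\xi^\chi$ thus has $3J=\Theta(\chi)+O(\eta^2)$, where
\[
\Theta(\chi)=1+\min\Phi+\eta c_0-4\eta\mu\varsigma^2\operatorname{cut}(\chi)/N.
\]

For an arbitrary schedule, let $\chi_i$ label the minimizer of $\Phi$ nearest to $(\xi_i,\xi_{i'})$, and let $d_i$ be the distance to it.
Each variable occurs in a bounded number of terms of $\Psi$, so $\Psi(\xi)\ge\Psi(\xi^\chi)-M\sum_id_i$ for a constant $M$.
Moreover,
\[
\Phi(\xi_i,\xi_{i'})-M\eta d_i\ge\min\Phi-o(\eta),
\]
because the points that minimize the left side approach the minimizers of $\Phi$ as $\eta\to0$.
By \eqref{eq:expansion},
\begin{equation}\label{eq:lower}
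3J[v]\ge\Theta(\chi)-o(\eta).
\end{equation}
We conclude that $3\min J=\min_\chi\Theta(\chi)+o(\eta)$.

Fix a rational $\eta$ for which this error is less than $\eta\mu\varsigma^2\epsilon_1$.
Since $\min J$ is bounded uniformly in $N$, a $(1+\epsilon_0)$-approximation with $\epsilon_0$ small determines the maximum cut within $\epsilon_1N$.
The rates, cost weights and initial proportions do not depend on the graph.
They can be rounded to fixed rationals within the error term of \eqref{eq:expansion}, so the reduction takes polynomial time.

{\it Step 4: a non-optimal extremal.}
Take the complete graph on four vertices.
Minimize $J$ over the weakly compact set of schedules for which every $(\xi_i,\xi_{i'})$ is within distance $\varsigma/2$ of $(m+\varsigma,m-\varsigma)$.
At distance exactly $\varsigma/2$, the function $\Phi$ exceeds its minimum by a positive constant.
For small $\eta$, expansion \eqref{eq:expansion} shows that the added constraints are inactive at the minimizer.
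It is then a local minimizer of $J$, hence an extremal.
It satisfies \eqref{eq:lower} with $\operatorname{cut}(\chi)=0$, whereas the maximum cut is $4$, so it is not optimal for small $\eta$.

{\it Step 5: case (ii).}
For large $\ell>0$, the cost $k(v)+\ell v$ satisfies the hypothesis on the cost in (i).
Build the network for this cost, and call the corresponding functional $J_\ell$.
Set $D_w=D\coloneqq2(1-m)/3$ for every $w$.
Every admissible schedule has $J\ge J_\ell-\ell D$.
The constant schedules of Step 3 use exactly $D$ doses, so they are admissible and give equality.
Thus
\[
3\min J=\min_\chi\Theta(\chi)-3\ell D+o(\eta).
\]
Rounding $D$ upward by $O(\eta^2)$ preserves this formula, and we conclude as in Step 3.
\end{proof}

\begin{corollary}[Coverage threshold]\label{cor:threshold}
Fix $T$, $\theta\in(0,1)$ and $k(v)=c_vv^q$ with $q\ge1$, and let shipments be slack.
\begin{enumerate}
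\item If $\theta<1-1/q$, then for every $\Lambda_0$ there is $\epsilon>0$ such that every instance satisfying \eqref{eq:class} has exactly one extremal, which is the global minimizer.
\item If $\theta>1-1/q$, there is $\Lambda_0$ for which this fails for every $\epsilon>0$.
On these instances it is NP-hard to approximate $\min J$ within some fixed factor larger than one.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, take $\pi=1/2$.
By Proposition~\ref{prop:apriori}, for small $\epsilon$ we have $\theta\le(1-1/q)\sigma_i$, and \eqref{eq:P} holds on $\B$.
Apply Proposition~\ref{prop:pmp} and Theorem~\ref{th:sufficient}.
For the second part, $(1-Tv)v^{q-1}$ is strictly decreasing when $Tv>1-1/q$, so Theorem~\ref{th:hard} applies.
\end{proof}

The two costs compared in~\cite{MA} therefore behave differently in an early outbreak with slack shipments.
\textbf{With a quadratic cost, the Maximum Principle is sufficient below one half coverage. With a linear cost, the problem is NP-hard at every positive coverage}, although its solutions are described by finitely many switching times.

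A particular bang--bang extremal can nevertheless be certified.
For $k(v)=c_vv$, let $\phi_i=c_v+\lambda-p_i$ be the switching function.
Bounds on the measure of the set where $\phi_i$ is small are a familiar tool in bang--bang control~\cite{deckelnick}.
Here such a bound, with an explicit constant, gives global optimality.

\begin{theorem}[Bang--bang certificate]\label{th:bang}
Let $k(v)=c_vv$, and let $\bar v$ be an extremal that satisfies \eqref{eq:P}.
Suppose there are numbers $\kappa_{iw}>0$ such that, for both signs and every $\varepsilon>0$,
\[
v_i^{\max}\operatorname{meas}\{t\in I_w:0\le\pm\phi_i(t)\le\varepsilon p_i(7w)\}\le\kappa_{iw}\varepsilon.
\]
If $\sum_w\kappa_{iw}\le\sigma_i-\theta_i$ for every $i$, then $\bar v$ is a global minimizer.
\end{theorem}

\begin{proof}
Let $v$ be admissible.
By \eqref{eq:main1}, \eqref{eq:taylor} and \eqref{eq:comp},
\begin{equation}\label{eq:bang}
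\Delta J\ge\ip{\phi}{\Delta v}-\Bigl\langle\bar fz,\frac{(\Delta V)^2}{2(\sigma-\theta)}\Bigr\rangle.
\end{equation}
Fix a group of positive capacity and drop its index.
The set $\{\phi=0\}$ is null, and $\phi\,\Delta v=|\phi||\Delta v|$ by \eqref{eq:pmp}.
Let $m_w$ be the larger of the integrals over $I_w$ of the positive and negative parts of $\Delta v$.
At most $\kappa_w\varepsilon$ of this mass lies where $|\phi|\le\varepsilon p(7w)$.
Integrating over level sets gives
\begin{align*}
\int_{I_w}\phi\,\Delta v\,dt&\ge p(7w)\int_0^\infty(m_w-\kappa_w\varepsilon)^+d\varepsilon\\
&=\frac{p(7w)\,m_w^2}{2\kappa_w}.
\end{align*}
On the other hand, $|\Delta V(t)|\le\sum_{7w\le t}m_w$.
By the Cauchy--Schwarz inequality,
\[
\frac{\Delta V(t)^2}{2(\sigma-\theta)}\le\sum_{7w\le t}\frac{m_w^2}{2\kappa_w}.
\]
Since $\int_{7w}^T\bar fz\,dt=p(7w)$, the contribution of each group to the right side of \eqref{eq:bang} is nonnegative.
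\end{proof}

For example, if $-\dot p_i\ge r\,p_i(7w)>0$ throughout week $w$, one may take $\kappa_{iw}=v_i^{\max}/r$.
The test thus favors situations in which doses lose value quickly compared with the speed of vaccination.

\begin{remark}\label{rem:relax}
When the test is inconclusive, Theorem~\ref{th:convex} still bounds the optimum, provided that \eqref{eq:P} holds on $\B$.
Let $\Xi$ be the largest value of $-(\sigma_i/\theta_i)\log(1-\theta_i/\sigma_i)$ over groups of positive capacity, so that $v\le\omega\le\Xi v$.
Replace $v$ by $\omega/\Xi$ in the linear dose cost and in \eqref{eq:supply}.
This gives a convex problem whose value is at most $\min J$.
Its solution respects all capacities, needs at most $\Xi$ times the shipments, and costs at most $\Xi\min J$.
\end{remark}

\section{Numerical Example}
\label{sec:example}

Proposition~\ref{prop:apriori} is conservative, so we evaluate the hypotheses directly for a family of SIR networks.
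The figures below come from closed-form bounds, and no simulation is involved.

As in~\cite{MA}, let $T=28$ days and $\gamma=1/7$ day$^{-1}$.
Take any number of cities, with $s_i(0)\ge0.99$, infectious proportions $x_i(0)\le x_0=0.002$, and
\[
\textstyle\sum_l\beta_{il}\le\frac14,\qquad\sum_ln_l\beta_{li}\le\frac14n_i.
\]
This allows a basic reproduction number of up to $1.75$.
With $r=\frac14-\gamma=\frac3{28}$, comparison with a single city without depletion gives
\[
f_i(t)\le\tfrac14x_0e^{rt},\qquad y_i(t)\le\tfrac cr\bigl(e^{r(T-t)}-1\bigr).
\]
Hence $a_i\le\frac73(e^3-1)x_0<0.09$, and
\[
\frac{p_i(T-u)}{h(T-u)}\le\frac{e^3x_0\int_0^u(1-e^{-r\tau})\,d\tau}{3(1-e^{-u/7})}.
\]
The numerator is convex, the denominator is concave, and both vanish at $u=0$.
The ratio is therefore largest at $u=28$, where it is less than $0.27$.
With $\pi=0.27$ we obtain $\sigma_i>0.866$.

For a quadratic cost with any weights and slack shipments, every such network with coverages of at most $43\%$ thus has a single extremal.
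It is globally optimal, and the sufficiently damped sweep converges to it.
For a linear cost and coverages of at most $30\%$, Remark~\ref{rem:relax} applies with $\Xi<1.23$.

\section{Conclusion}
\label{sec:conclusion}

Under Assumption~\ref{as:sat} and the price condition, the health cost of a metapopulation epidemic is convex in the transformed control \eqref{eq:omega}.
Any remaining nonconvexity comes from the dose cost and the shipments.
With slack shipments, low prevalence and almost no prior immunity, Corollary~\ref{cor:threshold} locates exactly where it begins to matter: at coverage $1-1/q$ for the cost $v^q$.
For the linear cost, Theorem~\ref{th:bang} and Remark~\ref{rem:relax} give guarantees in spite of NP-hardness.

Several questions remain open.
We have not shown that the dependence of $\sigma_i$ on $a_i$ and $\pi$ is best possible, and we do not treat the borderline coverage $1-1/q$.
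The sufficiency results do not cover epidemics that saturate within the horizon, and we have not checked their hypotheses for the experiments of~\cite{MA}.
Finally, the hard networks of Theorem~\ref{th:hard} are directed, so symmetric commuting networks may admit a larger threshold.

\section*{APPENDIX}
\section*{Proofs of Auxiliary Results}

Call a schedule \emph{regular} if \eqref{eq:system} has a solution on $[0,T]$ with $s>0$.
In that case $x\ge0$, $f\ge f^0>0$ and $s\le1$.
The schedule $v=0$ is regular.
We first prove Lemma~\ref{lem:prices} for regular schedules, and then show that all schedules are regular.
For the second step we allow $h$ in \eqref{eq:prices} to be replaced by group-dependent weights $h_i$ that are nonnegative, nonincreasing and continuously differentiable.
Then $\HH$ is replaced by $\ip{h}{j}$, and $h$ by $\max_ih_i$ in the bounds.

We begin with Lemma~\ref{lem:prices}.

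\begin{proof}
Let $\varphi=-\dot y$.
From \eqref{eq:prices} and \eqref{eq:system}, we have $\dot z=\bar fz-\varphi$ and $-(\bar sz)'=\bar s\varphi+\bar vz$.
Solve the first equation backward.
Then differentiate the formula for $y$, after shifting the variable of integration by $t$.
This gives
\begin{align*}
z_i(t)={}&e^{-\int_t^T\bar f_i}h_i(T)+\int_t^Te^{-\int_t^\tau\bar f_i}\varphi_i(\tau)\,d\tau,\\
\varphi_i(t)={}&-\dot h_i(t)+\sum_l\frac{n_l}{n_i}A_{li}(T-t)\bar s_l(T)h_l(T)\\
&+\sum_l\frac{n_l}{n_i}\int_t^TA_{li}(\tau-t)(\bar s_l\varphi_l+\bar v_lz_l)\,d\tau.
\end{align*}
This linear Volterra system has bounded nonnegative kernels and nonnegative forcing.
Picard iteration gives $z\ge0$, hence $p\ge0$ and $z\le y$.
By \eqref{eq:prices},
\[
\max_iy_i(t)\le\max_ih_i(t)+\Lambda\int_t^T\max_iy_i\,d\tau.
\]
Gronwall's inequality gives the bound on $y$.

Next, pair the identity $\Delta j=\bar s\Delta f+\bar f\Delta s+\Delta s\Delta f$ with $z$.
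Since $\Delta f=A*\Delta j$ and $\Delta s=-\int_0^\cdot(\Delta j+\Delta v)$, equations \eqref{eq:dual1} and \eqref{eq:dual2} give
\[
\ip{z}{\Delta j}=\ip{y-h}{\Delta j}-\ip{p}{\Delta j+\Delta v}+\ip{z}{\Delta s\Delta f}.
\]
As $z=y-p$, this is \eqref{eq:increment}.

Finally, $(\Delta s)'=-\bar f\Delta s-s\Delta f-\Delta v$.
Hence, componentwise,
\[
|\Delta s(t)|+\int_0^t\bar f|\Delta s|\le\int_0^t\bigl(|\Delta f|+|\Delta v|\bigr).
\]
Because $\Delta j=\bar f\Delta s+s\Delta f$, it follows that
\[
|\Delta f(t)|\le\hat A\int_0^t\bigl(2|\Delta f|+|\Delta v|\bigr),
\]
where $\hat A$ acts as a matrix.
By the Schur test, $\hat A$ has norm at most $\Lambda$ for the norm $|g|_n=(\sum_in_ig_i^2)^{1/2}$.
Since $\int_0^T|\Delta v|_n\,dt\le\sqrt T\|\Delta v\|$, Gronwall's inequality gives
\begin{align*}
|\Delta f(t)|_n&\le\Lambda e^{2\Lambda t}\sqrt T\,\|\Delta v\|,\\
|\Delta s(t)|_n&\le e^{2\Lambda t}\sqrt T\,\|\Delta v\|.
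\end{align*}
Together with the bound on $z$, these give the constant $L$.
\end{proof}

We turn to Proposition~\ref{prop:attack}.

\begin{proof}
Let $v\in\B$.
The set of $\varepsilon\in[0,1]$ for which $\varepsilon v$ is regular is relatively open.
Let $S$ be its connected component containing $0$.
Fix $i$, and take the weights $h_i=1/n_i$ and $h_l=0$ for $l\ne i$, so that $\ip{h}{j}=C_i(T)$.
By the preceding proof, the derivative of $C_i(T)$ with respect to $\varepsilon$ is $-\ip{p}{v}\le0$ on $S$.
Thus $C_i(T)\le a_i$ and $s_i\ge s_i(0)-\theta_i-a_i>0$ on $S$.
The states are also uniformly bounded there, because $0<s\le1$.
Therefore $S$ is closed, and $S=[0,1]$.
Uniqueness follows from local Lipschitz continuity.
\end{proof}

It remains to prove Lemma~\ref{lem:well}.

\begin{proof}
The derivative of $\psi(U)=k(1-e^{-U})$ is $(1-v)k'(v)$, where $v=1-e^{-U}$.
So $\psi$ is not convex on $[0,-\log(1-\theta)]$.

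First let $\mu=0$.
Since
\[
\Phi(\xi,\xi)+\Phi(\xi',\xi')-2\Phi(\xi,\xi')=\alpha(\xi-\xi')^2,
\]
at most one minimizer lies on the diagonal.
Suppose that for every $\alpha>0$ there is one, say $(\xi_\alpha,\xi_\alpha)$.
By compactness and uniqueness, $\xi_\alpha$ is continuous in $\alpha$.
It tends to $1$ as $\alpha\to0$, because $k$ is strictly increasing, and to $1-\theta$ as $\alpha\to\infty$.
So it takes every value in $(1-\theta,1)$.
Comparing $(\xi_\alpha,\xi_\alpha)$ with the pairs that have $\xi\xi'=\xi_\alpha^2$ shows that $\psi$ is midpoint convex.
A continuous midpoint convex function is convex, which is a contradiction.

Thus, for some $\alpha>0$ and $\mu=0$, no minimizer is diagonal.
By compactness, this persists for nearby $(\alpha,\mu)$.
The value $\min\Phi$ is concave in $(\alpha,\mu)$, so it is differentiable at some nearby point with $\alpha,\mu>0$.
For every minimizer at that point, $(\xi\xi',\xi+\xi')$ is a supergradient, and therefore equals the gradient.
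The product and the sum determine the minimizer up to order.
Since $\Phi$ is symmetric and no minimizer is diagonal, there are exactly two.
\end{proof}

\end{document}
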